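# The Exact Step-Size Range of the Two-Step Proximal Method in Hadamard Spaces for Bifunctions Pseudo-Monotone with Respect to the Solution Set

Claude

*Autonomous unpublished manuscript*

*Abstract*—The two-step proximal method of Vedel, Semenov and Golubeva converges weakly on solvable pseudo-monotone equilibrium problems in Hadamard spaces if its step satisfies $\lambda<1/(4a+2b)$, where $a,b$ are the Lipschitz-type constants of the bifunction. We keep their convexity and semicontinuity assumptions and require pseudo-monotonicity only with respect to the solution set. In this class, convergence is guaranteed if and only if $\lambda<1/(4a+b)$ when $b\le4a$, and if and only if $\lambda<1/(4\sqrt{ab})$ when $b\ge4a$. For fully pseudo-monotone bifunctions the second bound still cannot be increased, and the first is optimal within a factor of 13. Under an extra condition, satisfied by monotone and by continuously differentiable bifunctions, every $\lambda\le1/(17\sqrt{ab})$ is admissible, whatever the ratio of $a$ to $b$.

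*Keywords*—Hadamard space; equilibrium problem; two-step proximal algorithm; Lipschitz-type condition; step size; weak convergence

## I. INTRODUCTION

Equilibrium problems go back to the minimax inequality of Ky Fan [1]. The extragradient method of G.M. Korpelevich [2] was carried over to them in [3], under a Lipschitz-type condition with two constants $a,b$ due to G. Mastroeni [4].

The method of L.D. Popov [5] needs one operator value per iteration instead of two. Its proximal version for equilibrium problems in Hilbert space appeared in [6]. For variational inequalities with an $L$-Lipschitz operator, the step bound $1/(2L)$ is known [7, 8]. The optimality of step bounds for this and related operator methods is studied in the recent preprints [9–11].

In Hadamard spaces, an extragradient method was analysed in [12]. Ya.I. Vedel, V.V. Semenov and K.M. Golubeva [13] transferred the algorithm of [6] to this setting. Their main theorem gives weak convergence for pseudo-monotone bifunctions when $\lambda<1/(4a+2b)$. An adaptive variant is given in [14]. We know of no larger published range for this algorithm with a constant step and general constants $a,b$.

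In this paper we replace the bound of [13] by

$$\lambda^*(a,b)=\max_{0<t\le1}\frac{t}{4a+bt^2}=\begin{cases}\dfrac1{4a+b},& b\le4a,\\[2mm] \dfrac1{4\sqrt{ab}},& b\ge4a.\end{cases}\tag{1}$$

This bound is always larger, and the gain is unbounded as $b/a\to\infty$. Under the assumptions of [13], with pseudo-monotonicity imposed only with respect to the solution set, the condition $\lambda<\lambda^*$ is sufficient (Theorem 1) and necessary (Theorem 3) for convergence on the whole class. For $b\ge4a$ the bound cannot be increased even for smooth pseudo-monotone bifunctions in the plane (Theorem 4). If the bifunction is also monotone or smooth, we obtain an unbounded gain as $a/b\to\infty$ as well (Theorem 2).

The Lyapunov scheme below is that of [6, 13]. The comparison of two proximal steps with a common centre is familiar from [7, 8], and our planar examples are perturbations of the classical rotation example. What we add is a reduction of the Lipschitz-type condition to a one-constant inequality for directional derivatives, and the construction of cycling bifunctions that satisfy the Lipschitz-type condition globally.

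## II. PRELIMINARIES AND AUXILIARIES

The facts in this section can be found in [15]. In a geodesic space $(X,d)$, let $tx\oplus(1-t)y$ be the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$.

**Definition 1.** A complete geodesic space is a *Hadamard space* if, for all $x,y,z$ and $t\in[0,1]$,

$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y).\tag{2}$$

Segments in such a space are unique, and convexity of sets and functions refers to them.

**Definition 2.** The *asymptotic centre* of a bounded sequence $(x_n)$ is the unique minimizer of $\limsup_n d(\cdot,x_n)$. The sequence *$\Delta$-converges* (converges weakly) to $x$ if $x$ is the asymptotic centre of each of its subsequences.

**Lemma 1** ([15]). *A bounded sequence in a closed convex set $C$ has a subsequence that $\Delta$-converges to a point of $C$. If $(x_n)$ $\Delta$-converges to $x$ and $y\ne x$, then $\liminf_n d(x_n,x)<\liminf_n d(x_n,y)$.*

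**Lemma 2** ([15]). *Let $C$ be nonempty, closed and convex, let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda>0$, $x\in X$. Then $g+\frac1{2\lambda}d^2(\cdot,x)$ has a unique minimizer $u$ on $C$, and*

$$2\lambda\,(g(u)-g(w))\le d^2(x,w)-d^2(x,u)-d^2(u,w)\quad\forall w\in C.$$

We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$.

## III. EQUILIBRIUM PROBLEM IN HADAMARD SPACES

Let $C$ be a closed convex subset of a Hadamard space and let $F:C\times C\to\mathbb R$. We seek a point of

$$S=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$

The assumptions are:

A1) $F$ vanishes on the diagonal;

A2) each $F(x,\cdot)$ is convex and lower semicontinuous;

A3) each $F(\cdot,y)$ is upper semicontinuous along $\Delta$-convergent sequences;

A4) $S\neq\emptyset$, and $F(y,z)\le0$ for all $y\in C$, $z\in S$;

A5) with constants $a,b>0$, for all $x,z,y\in C$,
$$F(x,y)\le F(x,z)+F(z,y)+ad^2(x,z)+bd^2(z,y).$$

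The inequality in A4 is pseudo-monotonicity with respect to the solution set. It is a standard weakening of the pseudo-monotonicity assumed in [13], which says that $F(x,y)\ge0$ implies $F(y,x)\le0$.

Theorem 2 alone uses one more condition:

A6) for every segment $I\subseteq C$ and every $\varepsilon>0$ there is $\delta>0$ such that $F(u,v)+F(v,u)\le\varepsilon d(u,v)$ whenever $u,v\in I$ and $d(u,v)<\delta$.

Monotone bifunctions, those with $F(u,v)+F(v,u)\le0$, satisfy A6. So does every $C^1$ bifunction with A1 on a Hilbert space or a Hadamard manifold. Indeed, $F(u,v)+F(v,u)$ is then a symmetric $C^1$ function on $I\times I$ that vanishes on the diagonal, so its derivative vanishes there too. Adding a term $g(y)-g(x)$ to $F$ does not affect A6.

### A. Two-Step Proximal Algorithm

We study the method of [13] without modification.

**Algorithm 1.** Fix $\lambda>0$ and $x_1,y_1\in C$, and put

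$$\begin{cases}x_{n+1}=\arg\min_{y\in C}\left(F(y_n,y)+\frac1{2\lambda}d^2(y,x_n)\right),\\ y_{n+1}=\arg\min_{y\in C}\left(F(y_n,y)+\frac1{2\lambda}d^2(y,x_{n+1})\right).\end{cases}$$

### B. The Convergence of the Algorithm

Throughout this subsection A1 and A2 hold. Consider the directional derivative

$$F'(x;z,y)=\inf_{0<t\le1}\frac{F(x,ty\oplus(1-t)z)-F(x,z)}{t}\in[-\infty,\infty).$$

In place of A5, the analysis needs only the following inequality with a single constant $c>0$:

$$F'(x;z,y)\le F(z,y)+c\,d^2(x,z)\quad\text{whenever }2d(z,y)\le d(x,z).\tag{3}$$

**Lemma 3.** *Condition A5 implies (3) with $c=1/(4\lambda^*(a,b))$.*

*Proof.* Let $2d(z,y)\le d(x,z)$ and $w=ty\oplus(1-t)z$. By A5, A1 and A2,

$$F(x,w)-F(x,z)\le F(z,w)+ad^2(x,z)+bt^2d^2(z,y)\le tF(z,y)+\left(a+\tfrac{bt^2}4\right)d^2(x,z).$$

Divide by $t$ and take the maximizer $t=\min\{1,2\sqrt{a/b}\}$ in (1). ∎

**Lemma 4.** *Suppose that (3) holds and $\mu=4\lambda c<1$. Then for $n\ge2$ and $w\in C$,*

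$$\begin{aligned}d^2(x_{n+1},w)\le{}& d^2(x_n,w)-(1-\mu)d^2(x_n,y_n)-d^2(x_{n+1},y_n)\\&+\mu d^2(x_n,y_{n-1})+2\lambda F(y_n,w).\end{aligned}\tag{4}$$

*Proof.* Put $p=d(x_n,y_n)$, $q=d(y_n,x_{n+1})$, $r=d(y_{n-1},y_n)$, $s=d(x_n,x_{n+1})$ and

$$D=p^2+q^2-s^2-2\lambda F(y_n,x_{n+1}).$$

Lemma 2 for the point $x_{n+1}$ reads

$$d^2(x_{n+1},w)\le d^2(x_n,w)-p^2-q^2+D+2\lambda F(y_n,w).\tag{5}$$

The choice $w=y_n$ gives $D\ge2q^2$.

Let $w_t=tx_{n+1}\oplus(1-t)y_n$. Lemma 2 for the point $y_n$, followed by (2), gives

$$2\lambda\big(F(y_{n-1},w_t)-F(y_{n-1},y_n)\big)\ge p^2+t^2q^2-d^2(x_n,w_t)\ge t(p^2+q^2-s^2).$$

Since $tw_\tau\oplus(1-t)y_n=w_{t\tau}$, it follows that

$$2\lambda F'(y_{n-1};y_n,w_\tau)\ge\tau(p^2+q^2-s^2).$$

Also $F(y_n,w_\tau)\le\tau F(y_n,x_{n+1})$. Hence (3) yields

$$\tau D\le\tfrac12\mu r^2\quad\text{for all }\tau\in(0,1]\text{ with }2\tau q\le r.\tag{6}$$

We claim that $2q\le r$. If $r=0$, then $x_{n+1}$ and $y_n$ minimize the same function, so $q=0$. If $0<r<2q$, then (6) with $\tau=r/(2q)$ and $D\ge2q^2$ give $2q\le\mu r$, a contradiction.

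Thus $\tau=1$ is allowed in (6), and

$$D\le\tfrac12\mu r^2\le\mu p^2+\mu d^2(x_n,y_{n-1}).$$

Substitution in (5) proves (4). ∎

We can now prove the main convergence result.

**Theorem 1.** *Let A1–A5 hold and let $0<\lambda<\lambda^*(a,b)$. Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 $\Delta$-converge to the same point of $S$. The conclusion also holds under A1–A4, (3) and $0<4\lambda c<1$.*

*Proof.* By Lemma 3 it suffices to prove the second statement. For $z\in S$ put $V_n=d^2(x_n,z)+\mu d^2(x_n,y_{n-1})$. By (4) and A4,

$$V_{n+1}\le V_n-(1-\mu)\big(d^2(x_n,y_n)+d^2(x_{n+1},y_n)\big).$$

So $d(x_n,y_n)$, $d(x_{n+1},y_n)$ and $d(x_n,x_{n+1})$ tend to zero, and $d(x_n,z)$ converges for every $z\in S$. In particular $(x_n)$ is bounded. Now (4) gives $\liminf_nF(y_n,w)\ge0$ for every $w\in C$.

Let $(x_{n_k})$ $\Delta$-converge to $u\in C$. Then so does $(y_{n_k})$, and A3 gives $u\in S$. If another subsequence had a $\Delta$-limit $u'\ne u$, then $u'\in S$, and Lemma 1 would give

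$$\lim d(x_n,u)<\lim d(x_n,u')<\lim d(x_n,u).$$

Therefore every subsequence $(x_{m_j})$ has a further subsequence that $\Delta$-converges to $u$. By Lemma 1, $\limsup_jd(x_{m_j},v)>\lim_nd(x_n,u)$ for $v\ne u$. So $u$ is the asymptotic centre of $(x_{m_j})$, and also of $(y_{m_j})$. ∎

When $a$ is much larger than $b$, condition A6 gives a much smaller constant in (3).

**Lemma 5.** *Conditions A5 and A6 imply (3) with $c=3a/N+17bN/12$, for every integer $N\ge1$.*

*Proof.* Put $\sigma(u,v)=F(u,v)+F(v,u)$. If $m$ is the midpoint of $[u,v]$, then A5 gives

$$\sigma(u,v)\le\sigma(u,m)+\sigma(m,v)+\tfrac12(a+b)d^2(u,v).$$

Bisect repeatedly. The error terms add up to at most $(a+b)d^2(u,v)$. By A6, the sum of $\sigma$ over the pieces has nonpositive upper limit. Hence

$$\sigma(u,v)\le(a+b)d^2(u,v).\tag{7}$$

Now let $r=d(x,z)\ge2d(z,y)$ and $h=r/N$. Divide $[z,x]$ into equal parts by points $z_0=z,\dots,z_N=x$. For $0\le i<N$, A5 gives

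$$F(z_{i+1},y)-F(z_i,y)\le F(z_{i+1},z_i)+ah^2+b(ih+r/2)^2.$$

For $1\le i<N$, inequality (7) and A5 for the triple $(z_i,z_{i+1},z)$ give

$$F(z_{i+1},z_i)\le F(z_{i+1},z)-F(z_i,z)+(2a+b)h^2+b(i+1)^2h^2.$$

For $i=0$ we have simply $F(z_1,z_0)=F(z_1,z)-F(z_0,z)$. Summing over $i$, we get

$$F(x,y)-F(x,z)-F(z,y)\le\left[a\,\frac{3N-2}{N^2}+b\left(\frac{17N}{12}-\frac12+\frac4{3N}-\frac2{N^2}\right)\right]r^2\le cr^2,$$

because $\frac4{3N}-\frac2{N^2}\le\frac29$. Finally, $F'(x;z,y)\le F(x,y)-F(x,z)$. ∎

**Theorem 2.** *Let A1–A6 hold and let $0<\lambda\le1/(17\sqrt{ab})$. Then $(x_n)$ and $(y_n)$ $\Delta$-converge to the same point of $S$.*

*Proof.* Put $k=\sqrt{a/b}$. If $k\le2$, then $\lambda^*\ge2/(17\sqrt{ab})$ and Theorem 1 applies.

If $k>2$, choose an integer $N$ with $\xi=N/k\in[1.2,1.8]$. The convex function $3/\xi+17\xi/12$ is less than $17/4$ at both ends of this interval. So Lemma 5 gives (3) with $4c<17\sqrt{ab}$, and Theorem 1 applies again. ∎

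### C. Examples

We now show that the bounds are sharp. All examples are continuous bifunctions on Euclidean sets, so A3 holds. We identify the plane with $\mathbb C$, with the real inner product $\langle\cdot,\cdot\rangle$.

Replacing $(F,\lambda,a,b)$ by $(\lambda F,1,\lambda a,\lambda b)$ does not change the iterates, so in the proofs we take $\lambda=1$. For a triple $(x,z,y)$ and a bifunction $\Phi$ we write

$$r=|x-z|,\qquad q=|z-y|,\qquad E_\Phi=\Phi(x,y)-\Phi(x,z)-\Phi(z,y).$$

Thus A5 means $E_F\le ar^2+bq^2$.

**Theorem 3.** *Let $a,b>0$ and $\lambda\ge\lambda^*(a,b)$. There is a continuous bifunction on a convex polygon, satisfying A1–A5, for which Algorithm 1 generates a nonconstant periodic sequence $(x_n)$ from suitable initial points.*

*Proof.* Since $\lambda^*\le1$, formula (1) gives

$$\min\{1,q\}\le4a+bq^2\quad\forall q\ge0.\tag{8}$$

Fix $\kappa\in(0,1)$ with $1-\kappa\le2b$. For an integer $N$ put $\theta=2\pi/N$, $R=1/\sin(\theta/2)$ and $\gamma=\cos\theta$. Take $N\ge6$ so large that $\gamma\ge\kappa$ and, for all $r>0$ and $q\ge0$,

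$$\frac{6rq}R<\frac{ar^2}9+\frac{bq^2}2,\qquad\frac{10q}R<(1-\kappa)(4a+bq^2).\tag{9}$$

Indices are taken modulo $N$. Let $Y$ be the set of points $y_n=R\exp(in\theta)$, and let $C$ be its convex hull. Put $e_n=(y_{n+1}-y_n)/2$ and $x_{n+1}=y_n+e_n$. Then

$$|e_n|=1,\quad\langle e_{n-1},e_n\rangle=\gamma,\quad\langle y_n,e_{n-1}\rangle=-\langle y_n,e_n\rangle=1,\quad|e_m-e_n|=|y_m-y_n|/R.$$

Define

$$V(x)=-i\sin\theta\cdot x+R^{-2}\operatorname{dist}(x,Y)\,x,$$

$$k_n(y)=\max\{0,\ \kappa(\langle e_n,y-y_n\rangle-1),\ \langle e_{n-1},y-y_n\rangle-\gamma\}.$$

The field $V$ is $(5/R)$-Lipschitz on $C$, and $V(y_n)=-e_{n-1}-e_n$. The function $k_n$ is convex and 1-Lipschitz. It vanishes at $0$, at $x_{n+1}$, and within distance $1/2$ of $y_n$. Since $\gamma\ge\kappa$, we have $e_{n-1}\in\partial k_n(y_{n+1})$.

*Step 1: an inequality at the vertices.* For $m\ne n$ put

$$H_{mn}(x,z,y)=\langle V(x)-V(z),y-z\rangle+\big(k_m(y)-k_m(z)-k_n(y)\big)_+-ar^2-bq^2.$$

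We claim that $H=H_{mn}(y_m,y_n,y)$ is nonpositive for $y\in C$ and negative for $y\in Y$. With $h=y-y_n$ we have

$$k_m(y)-k_m(y_n)\le\max\{0,\kappa\langle e_m,h\rangle,\langle e_{m-1},h\rangle\}.\tag{10}$$

If $m\ne n\pm1$, then $r\ge3$, and the right side of (10) is at most $k_n(y)+\min\{1,q\}+rq/R$. By (8),

$$\min\{1,q\}\le2\min\{1,q/2\}\le8a+\tfrac12bq^2\le\tfrac89ar^2+\tfrac12bq^2.$$

So $H<0$ by (9).

If $m=n+1$, a termwise comparison of the two maxima gives $k_{n+1}(y)\le k_n(y)+rq/R$. Again $H<0$ by (9).

If $m=n-1$, then $r=2$ and $V(y_m)-V(y_n)=e_n-e_{n-2}$. The definition of $k_n$ gives

$$\kappa\langle e_{n-1},h\rangle-k_n(y)\le\kappa\min\{1,q\},\qquad\langle e_n,h\rangle-k_n(y)\le q-\kappa(q-1)_+.$$

Together with (10), this yields

$$H+4a+bq^2\le\max\{10q/R+\kappa\min\{1,q\},\ \ q-\kappa(q-1)_+\}.$$

The first entry is less than $4a+bq^2$ by (8) and (9). For $q\le1$ the second entry is at most $4a+bq^2$ by (8), strictly if $q=0$. For $q>1$ it equals

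$$1+(1-\kappa)(q-1)\le4a+b+2b(q-1)<4a+bq^2.$$

A vertex $y$ has $q=0$ or $q\ge2$, so the claim follows.

*Step 2: the bifunction.* For $0<\eta\le1/2$ define on $C$

$$W_n(x)=\big(1-\langle y_n,y_n-x\rangle/\eta\big)_+,\qquad U_n=\{W_n>0\},\qquad W=\sum_nW_n.$$

Every $x\in C$ has the form $y_n+se_n-te_{n-1}$ with $s,t\ge0$. Thus $\langle y_n,y_n-x\rangle=s+t\ge|x-y_n|$, and

$$|x-y_n|\le\eta\,(1-W_n(x))\quad\text{on }U_n.\tag{11}$$

So the sets $U_n$ lie at mutual distance at least 1, and $k_n=0$ on $U_n$. The function $W$ is convex, takes values in $[0,1]$, and vanishes at $0$. For $M\ge2R$ put

$$Q(x,y)=\max_n\,(k_n(y)-k_n(x))_+,\qquad T(x,y)=M\,(W(y)-W(x))_+,$$

$$G(x,y)=\sum_nW_n(x)k_n(y)+(1-W(x))Q(x,y),\qquad\Gamma=\max\{G,T\},$$

$$F(x,y)=\langle V(x),y-x\rangle+\Gamma(x,y)+T(x,y).$$

We have $E_Q\le0$, $E_T\le0$ and $0\le G(x,y)\le Q(x,y)\le|x-y|$. The bifunction $F$ is continuous and satisfies A1 and A2. Moreover,

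$$F(0,y)\ge0,\qquad F(x,0)=-R^{-2}\operatorname{dist}(x,Y)|x|^2,$$

$$F(y_n,y)=-\langle e_{n-1}+e_n,y-y_n\rangle+k_n(y).$$

In particular $F(y_n,x_{n+1})<0$. Hence $S=\{0\}$ and A4 holds.

The vector $x_n-x_{n+1}=-e_{n-1}-e_n$ is a subgradient of $F(y_n,\cdot)$ at $x_{n+1}$. The vector $x_{n+1}-y_{n+1}=-e_n$ is a subgradient at $y_{n+1}$. So Algorithm 1 generates the periodic sequence $(x_n,y_n)$.

*Step 3: condition A5 for small $\eta$ and large $M$.* Fix $x,z,y\in C$. Put $\omega=\min\{W(x),W(z)\}$ and $\delta=W(z)-\omega$. If $\omega>0$, let $x\in U_m$, $z\in U_n$ and

$$J=(k_m(y)-k_m(z)-k_n(y))_+.$$

If $\omega=0$, terms with the factor $\omega$ are read as zero. We have

$$G(x,y)-G(x,z)\le\omega(k_m(y)-k_m(z))+(1-\omega)Q(z,y),$$

$$G(z,y)\ge\omega k_n(y)+(1-\omega-\delta)Q(z,y).$$

Hence $E_G\le\omega J+\delta q$.

If $\Gamma(x,y)=T(x,y)$, then $E_\Gamma\le E_T\le0$. Otherwise $E_\Gamma\le E_G-(M\delta-r)_+$, because $T(x,z)=M\delta$ and $G(x,z)\le r$. Since $M\ge q$, in both cases

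$$E_\Gamma\le\omega J+q\min\{\delta,r/M\}.$$

If $W(y)=0$, then $E_T=-M\delta\le-q\delta$. Therefore

$$E_F\le\langle V(x)-V(z),y-z\rangle+\omega J+\begin{cases}rq/M,&W(y)>0,\\0,&W(y)=0.\end{cases}\tag{12}$$

If $\omega=0$ or $m=n$, then $\omega J=0$, and A5 follows from (9). There remain two cases, in both of which $\omega>0$, $m\ne n$ and $r\ge1$. Note that the functions $H_{mn}$ do not depend on $\eta$ or $M$, and have a common Lipschitz constant $\Lambda$ in each variable on $C^3$.

Suppose $W(y)>0$. Then all three points lie within $\eta$ of vertices. By Step 1 there is $\varepsilon_0>0$ such that $H_{mn}\le-\varepsilon_0$ at all such triples, for all small $\eta$. If $M\ge4R^2/\varepsilon_0$, then (12) gives

$$E_F-ar^2-bq^2\le H_{mn}(x,z,y)+4R^2/M\le0.$$

Suppose $W(y)=0$. By Step 1 and (11), $H_{mn}(x,z,y)\le2\Lambda\eta(1-\omega)$. By (12) and (9),

$$\begin{aligned}E_F-ar^2-bq^2&\le\omega H_{mn}(x,z,y)+(1-\omega)(5rq/R-ar^2-bq^2)\\&\le(1-\omega)(2\Lambda\eta-a/2).\end{aligned}$$

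This is nonpositive for $\eta\le a/(4\Lambda)$. ∎

The next examples belong to the smaller class considered in [13].

**Theorem 4.** *Let $a,b>0$, and suppose that (i) $\lambda>1/(4\sqrt{ab})$ or (ii) $\lambda\ge3/a$. There is a pseudo-monotone bifunction, satisfying A1–A5, for which Algorithm 1 generates a nonconstant periodic sequence $(x_n)$ from suitable initial points. In case (i) it is $C^\infty$ on a disc, and in case (ii) it is continuous on an interval.*

*Proof.* (i) Here $2\sqrt{ab}>1/2$. Choose nondecreasing $C^\infty$ functions $\varphi,\psi$ on $\mathbb R$ such that

- $|\varphi|\le3/2$, $\varphi'\le1$, and $\varphi(s)=s$ on $[0,1]$;
- $\psi(s+2)=\psi(s)+1$, and $\psi=0$ on $[-1/4,5/4]$.

The function

$$K(p,s)=\int_0^s\varphi\big(\psi(p+t)-p/2\big)\,dt$$

is convex in $s$ and 2-periodic in $p$. Its derivative $\partial_sK(0,s)$ equals $0$ near $s=1$ and $1$ near $s=2$.

Fix $\eta\in(0,1)$ with $\frac12+2\eta\sup\psi'<2\sqrt{ab}$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(1)=1$ that vanishes on $(-\infty,1-\eta]$. For a large integer $N$ put

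$$\theta=\frac{2\pi}N,\quad R=\frac N\pi,\quad\tau=R\cos\theta\tan\frac\theta2,\quad\sigma=R\sin\theta,\quad\beta=3\tau-\sigma.$$

As $N\to\infty$ we have $\tau\to1$, $\sigma\to2$ and $\beta\to1$. On $C=\{|x|\le R\}$ define

$$\ell(x,y)=\langle ix,y\rangle/R,\qquad p(x)=R\arg x,$$

$$F(x,y)=-2\tau\,\ell(x,y)+\beta\,\chi(|x|/R)\,K(p(x),\ell(x,y)).$$

Since $p$ is determined modulo $2N$ and $\chi(|x|/R)$ vanishes near $x=0$, the bifunction is well defined and smooth. It satisfies A1 and A2. Because $|K(p,s)|\le\frac32|s|$, for large $N$ it has the sign of the antisymmetric function $-\ell$. So $F$ is pseudo-monotone and $S=\{0\}$.

Put

$$y_n=R\exp(in\theta),\qquad x_n=\frac{R\cos\theta}{\cos(\theta/2)}\exp\big(i(n-\tfrac12)\theta\big).$$

Multiplication by $\exp(-in\theta)$ takes $x_n$, $x_{n+1}$, $y_{n+1}$ to $R\cos\theta-i\tau$, $R\cos\theta+i\tau$, $R\cos\theta+i\sigma$, respectively. Also $p(y_n)=2n$. For large $N$, the gradients of $F(y_n,\cdot)$ at $x_{n+1}$ and $y_{n+1}$ are therefore

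$$-2\tau\,iy_n/R=x_n-x_{n+1},\qquad(\beta-2\tau)\,iy_n/R=x_{n+1}-y_{n+1}.$$

So Algorithm 1 generates this periodic sequence.

It remains to check A5. For large $N$ we have $|F(x,y)|\le4|x-y|$, and hence $E_F\le8(r+q)$. This proves A5 when $r+q\ge\rho$, for some $\rho$ depending only on $a,b$.

For $r+q<\rho$ we use

$$E_F=\int_0^1\!\!\int_0^1D_1D_2F\big(z+s(x-z),\,z+t(y-z)\big)[x-z,\,y-z]\,ds\,dt.$$

It suffices to show that $\|D_1D_2F(u,v)\|\le2\sqrt{ab}$ for $u,v\in C$ with $|u-v|\le\rho$. We have

$$\nabla_vF(u,v)=\Big(-2\tau+\beta\chi(|u|/R)\,\varphi\big(\psi(p+\ell)-p/2\big)\Big)\frac{iu}R,$$

where $p=p(u)$ and $\ell=\ell(u,v)$. Differentiating the factors $\chi(|u|/R)$ and $iu/R$ in $u$ contributes $O(1/R)$ uniformly. Next, $\nabla p=iRu/|u|^2$ and $\nabla_u\ell=-iv/R$. Where $\chi(|u|/R)\ne0$, this gives

$$\frac{|u|}R|\nabla p|=1,\qquad\frac{|u|}R|\nabla p+\nabla_u\ell|\le1-\frac{|u|^2}{R^2}+\frac\rho R\le2\eta+\frac\rho R.$$

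Consequently

$$\|D_1D_2F(u,v)\|\le\beta\left(\tfrac12+2\eta\sup\psi'\right)+O(1/R),$$

which is less than $2\sqrt{ab}$ for large $N$.

(ii) Here $a\ge3$. On $C=[-1,1]$ let $F=\frac23F_0$, where

$$F_0(x,y)=\max\{x(y-x),\ \Phi(x,y),\ \Phi(-x,-y)\},$$

$$\Phi(x,y)=\max_{w\ge x_+}\left(9wy-\tfrac{17}2w^2\right)-\tfrac12x_+^2-\tfrac92x_-^2.$$

The function $F_0$ is Lipschitz, convex in $y$, and invariant under $(x,y)\mapsto(-x,-y)$. For $x\ge0$,

$$\Phi(x,y)=\begin{cases}9x(y-x),&9y\le17x,\\ \frac{81}{34}y^2-\frac12x^2,&9y\ge17x,\end{cases}\qquad\Phi(-x,-y)=\tfrac{81}{34}y_-^2-\tfrac92x^2.$$

Hence $F_0(x,y)=x(y-x)$ for $|y|\le|x|$, and this value is negative unless $y=x$. So A1 holds, $F$ is pseudo-monotone, and $S=\{0\}$. Since $F(\pm1,\cdot)$ is affine with slope $\pm2/3$, Algorithm 1 has the orbit $y_n=(-1)^n$, $x_n=y_n/3$.

For $x>0$, the expression $x(y-x)$ can attain the maximum only when $-7x/2\le y\le x$. The expression $9x(y-x)$ can do so only when $x\le y\le17x/9$. Differentiating the four expressions and using symmetry, we find that for each $y$

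$$-\partial_xF_0(x,y)=m(x)\,x\quad\text{almost everywhere, with }1\le m(x)\le9.$$

Therefore

$$\begin{aligned}F_0(x,y)-F_0(z,y)&=\int_x^zm(w)\,w\,dw\\&\le\max\{x(z-x),\,9x(z-x)\}+\tfrac92r^2\le F_0(x,z)+\tfrac92r^2.\end{aligned}$$

So $E_F\le3r^2$, and A5 holds for every $b>0$. ∎

Let $\lambda_{\rm pm}(a,b)$ be the supremum of the steps for which Algorithm 1 $\Delta$-converges for all pseudo-monotone bifunctions with A1–A5, in all Hadamard spaces and from all initial points. Theorems 1 and 4 give

$$\lambda^*\le\lambda_{\rm pm}\le\min\left\{\frac1{4\sqrt{ab}},\ \frac3a\right\}\le13\lambda^*.$$

For the last inequality, use the second entry when $b\le a/3$ and the first otherwise. In particular, $\lambda_{\rm pm}=\lambda^*$ for $b\ge4a$, and $\lambda_{\rm pm}\le\frac54\lambda^*$ for $b\ge a$.

Case (i) also shows that the constant $1/17$ in Theorem 2 cannot be raised above $1/4$. Case (ii) with small $b$ shows that A6 cannot be omitted from that theorem.

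## IV. CONCLUSIONS

Algorithm 1 converges weakly for all bifunctions with A1–A5 in all Hadamard spaces if and only if $\lambda<\lambda^*(a,b)$. This strictly enlarges the range of [13] for every pair $a,b$. A variational inequality in Hilbert space with an $L$-Lipschitz operator satisfies A5 with $a=L/4$, $b=L$, so the known bound $1/(2L)$ is a special case. Under A1–A6, the largest admissible step has order $1/\sqrt{ab}$ for every ratio of the constants.

For fully pseudo-monotone bifunctions, we have not determined the exact threshold when $b<4a$, nor whether the endpoint $\lambda=\lambda^*$ is admissible. The best constant in Theorem 2 also remains open.
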